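# How Partition Metadata Determines the Cost of Online Data Reorganization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytics systems skip partitions by consulting a small summary of each one, and they rewrite a table when its layout stops fitting the workload. Rong, Liu, Sonje and Charikar showed how to schedule these rewrites with a competitive ratio logarithmic in the number of candidate layouts. Their benchmark is confined to the same candidates. We ask what ratio is possible when the benchmark is limited only by the storage format, and we find that the answer depends on the summaries.

Consider a table with $N$ rows, $d$ columns and at most $k$ partitions. For summaries of $b$ bits, we give an $O(\sqrt{kb})$-competitive algorithm, however many layouts there are. For min-max summaries this is $O(\sqrt{kd\log N})$, and we prove matching lower bounds over wide ranges of the parameters. For Qd-trees whose leaves are described by their cells, the optimal ratio is $\Theta(k^{(d-1)/(2d-1)})$ for every fixed $d\ge2$. This ratio is attained with a set of candidates chosen before any query arrives.

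**Index Terms:** data layout optimization, metrical task systems, zone maps, Qd-trees

## I. Introduction

A large table is usually stored as a collection of partitions, each of which a query either reads in full or skips. The decision rests on a summary of the partition. The most common summary is the *zone map*, which records the minimum and maximum of every column. A Qd-tree [2] offers a second kind, the region of space that the tree assigns to a leaf. Either kind helps only when the layout suits the queries, and changing the layout is expensive.

Rong et al. [1] model this trade-off as a uniform metrical task system. In their framework, OReO, a layout manager proposes candidate layouts and a reorganizer switches among them. The reorganizer is $O(\log|\mathcal S_{max}|)$-competitive, where $\mathcal S_{max}$ is the largest candidate set. However, the offline optimum in this guarantee must use the manager's candidates. Any loss from never proposing a good layout goes unmeasured.

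In this work, we study the whole task of finding layouts and switching between them:

*Given only the format of the partition metadata, how close can an online system come to the best schedule of layouts in that format?*

Existing tools give weak answers. There can be $2^{\Omega(k)}$ layouts with $k$ partitions, so the classic logarithmic bound [3] is no better than the ratio $k$ of always scanning the table. A static kd-tree achieves $O(k^{1-1/d})$ for fixed $d$ [4], [5]. We know of no better earlier bound in this cost model.

We improve on these bounds in two ways. First, the cost of a query depends only on which summary each row is stored under. We therefore learn a distribution over summaries for every row, and pay for the bits of one summary rather than for a description of the layout. Second, the thresholds of a Qd-tree need not be learned at all. It is enough to learn a coarse tree shape and the column used at each node.

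Our contributions are:

- An $O(\sqrt{kb})$-competitive algorithm for any class of layouts with $b$-bit summaries (§IV).
- A workload-independent family of Qd-trees that approximates every Qd-tree on all queries at once. It yields the ratio $O(k^{(d-1)/(2d-1)})$ for cell summaries (§V).
- Matching lower bounds for zone maps and for cell summaries. They remain polynomial even if the online system may use partitions smaller by a constant factor (§VI).

## II. Background and Motivation

We first describe the two kinds of metadata (§II-A), and then recall the phase argument for uniform task systems (§II-B).

### A. Motivation: Two Ways to Describe a Partition

A Qd-tree is a binary tree whose internal nodes carry cuts of the form $x_i\le\theta$. Every node has a *cell*, which is the box of points routed to it, and the rows in a leaf form a partition. Yang et al. [2] require each leaf to hold a minimum number of rows. They use the cell as the leaf's description, and note that it can be tightened to a zone map once the data has been routed. The OReO prototype evaluates layouts using the ranges of values in each partition [1].

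Tightening never makes a query more expensive. It can, however, help an offline planner more than an online one, because the planner knows which gaps in the data future queries will pass through. We will see that this changes the exponent of the competitive ratio.

### B. Background: Phases

In a uniform metrical task system, each request has a service cost in each state, and any change of state costs $\alpha$. Borodin, Linial and Saks [3] keep a *counter* for every state, equal to the service cost that state has accumulated in the current *phase*. The phase ends with the first request after which all counters are at least $\alpha$. The counters are then reset.

During a complete phase, an offline schedule either moves or serves every request from one state. In both cases it pays at least $\alpha$. An online algorithm with expected cost at most $\rho\alpha$ in every phase is therefore $\rho$-competitive.

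## III. Overview

This section gives the model (§III-A), the resulting bounds (§III-B) and their scope (§III-C).

### A. Problem Formulation

A table $D$ consists of $N$ rows in $\mathbb R^d$. A *layout* divides the rows into partitions of at least $B$ rows each, and $k$ is a parameter with $N\le kB$. A *query* is a product of closed, possibly unbounded intervals that contains at least one row. It *reads* every partition whose summary box it meets.

As in [1], the cost $c(s,q)$ of query $q$ in layout $s$ is the fraction of rows that lie in the partitions read. Thus

$$1/k\le c(s,q)\le 1 .$$

An algorithm sees a query, may reorganize at cost $\alpha\ge1$, and then serves the query. It is $\rho$-competitive if, on every query sequence fixed in advance, its expected cost is at most $\rho$ times the offline optimum plus a constant independent of the sequence.

We consider three state spaces:

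- $\mathcal S_{\rm all}$ contains all layouts, summarized by zone maps, that is, by the bounding boxes of their partitions.
- $\mathcal S_{\rm tree}$ contains all Qd-tree layouts, summarized by zone maps.
- $\mathcal S_{\rm cell}$ contains all Qd-tree layouts, summarized by their leaf cells.

Unless stated otherwise, the online algorithm and the optimum use the same state space. We write $\gamma=(d-1)/(2d-1)$ and $[n]=\{1,\dots,n\}$.

### B. Results Overview

The table below gives the optimal randomized ratio on a worst-case table. Each entry holds for every $\alpha\ge1$. Hidden constants depend only on the fixed $d$ or the fixed $\varepsilon>0$.

| States | Range | Optimal ratio | Proved in |
|---|---|---|---|
| $\mathcal S_{\rm all}$ | fixed $d\ge2$, $B\ge k^2$ | $\Theta(\min\{\sqrt{k\log N},\,k^{1-1/d}\})$ | IV.1, V.1, VI.3 |
| $\mathcal S_{\rm all}$ | $3\le d\le k^{1-\varepsilon}$, $k^2\le B\le k^{O(1)}$ | $\Theta(\sqrt{kd\log N})$ | IV.1, VI.4 |
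| $\mathcal S_{\rm tree}$ | fixed $d\ge4$, $B\ge k^2$, $\log B\le k^{1/3}$ | $\Theta(\sqrt{k\log N})$ | IV.1, VI.3 |
| $\mathcal S_{\rm cell}$ | fixed $d\ge2$, worst-case $B$ | $\Theta(k^{\gamma})$ | V.3, VI.2 |

In the second row, the constants also depend on the exponent in $B\le k^{O(1)}$.

With two columns and $\mathcal S_{\rm all}$, a kd-tree that is never reorganized is already optimal up to a constant. With three columns and $N$ polynomial in $k$, reorganization improves the ratio from $k^{2/3}$ to $\sqrt{k\log k}$. With cell summaries it helps even for two columns, where the ratio drops from $k^{1/2}$ to $k^{1/3}$.

### C. Assumptions and Limitations

As in [1], the table is static, one copy is stored, and all reorganizations have the same price. For $\mathcal S_{\rm cell}$ we assume that the values within each column are distinct, so that cuts at arbitrary ranks exist.

Competitive ratios do not charge for computation. The algorithm of §V needs polynomially many arithmetic operations per query for fixed $d$. We make no such claim for §IV. The results are asymptotic, and we report no experiments.

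## IV. Reorganization via Partition Metadata

This section applies to any finite state space $\mathcal S$ whose summaries come from a set $\Sigma$ with $\ln|\Sigma|\le b$, where $b\ge1$. We need only two properties: every query reads some partition, and whether a partition is read is determined by its summary and the query. Lists of distinct values and Bloom filters are therefore covered as well.

We represent a layout $s$ by a probability vector $x^s$ on $D\times\Sigma$. Set $x^s(p,\sigma)=1/N$ if row $p$ lies in a partition with summary $\sigma$, and $0$ otherwise. For a query $q$, set $z_q(p,\sigma)=1$ if $q$ reads partitions with summary $\sigma$, and $0$ otherwise. Then

$$c(s,q)=\langle x^s,z_q\rangle .$$

Let $\mathcal X$ be the convex hull of the vectors $x^s$. Every $x^s$ has relative entropy only $\ln|\Sigma|$ from the uniform distribution. To exploit this, we use multiplicative updates followed by entropy projections, as in Component Hedge [6].

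Nearby points of $\mathcal X$ may be mixtures of entirely different layouts, so even a small update may force a reorganization. We therefore update only once per batch of

$$\tau=\big\lceil\alpha\sqrt{k/b}\,\big\rceil$$

queries. We may assume $b\le k$, since otherwise any fixed layout has ratio at most $k\le\sqrt{kb}$.

**Algorithm 1** (one phase, as defined in §II-B). Let $y_1$ be uniform on $D\times\Sigma$. Divide the phase into batches of $\tau$ queries, of which the last may be shorter. For batch $j=1,2,\dots$:

1. Let $x_j$ minimize $\mathrm{KL}(x\,\|\,y_j)$ over $x\in\mathcal X$.
2. Draw a layout $s$ with $\mathbf E[x^s]=x_j$, switch to it, and serve the batch.
3. Let $z_j=\frac1\tau\sum_q z_q$, summing over the batch. Set $y_{j+1}=x_je^{-z_j}/Z_j$ coordinatewise, where $Z_j$ normalizes the sum to one.

**Theorem IV.1.** *Algorithm 1 is $9\sqrt{kb}$-competitive. In particular, $\mathcal S_{\rm all}$ and $\mathcal S_{\rm tree}$ admit the ratio $O(\sqrt{kd\log N})$ on every table with $N\geq 2$.*

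*Proof.* Fix a phase, complete or not. Every query raises every counter by at least $1/k$, so the phase has at most $\lceil\alpha k\rceil$ queries. It therefore has at most $\lceil\alpha k/\tau\rceil\le\sqrt{kb}+1$ batches, each with one reorganization.

Before the last query of the phase, some counter is below $\alpha$. The corresponding layout has total cost at most $\alpha+1\le2\alpha$ on the phase. Let $x^*$ be its vector.

Since $x_j$ is the entropy projection of $y_j$ onto a closed convex set containing $x^*$, the Pythagorean inequality [7] gives $\mathrm{KL}(x^*\|x_j)\le \mathrm{KL}(x^*\|y_j)$. The entries of $z_j$ lie in $[0,1]$, so

$$\ln Z_j\le Z_j-1\le-(1-1/e)\langle x_j,z_j\rangle .$$

Combining these facts,

$$
\begin{aligned}
\mathrm{KL}(x^*\|y_{j+1})&=\mathrm{KL}(x^*\|x_j)+\langle x^*,z_j\rangle+\ln Z_j\\
&\le \mathrm{KL}(x^*\|y_j)+\langle x^*,z_j\rangle-(1-1/e)\langle x_j,z_j\rangle .
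\end{aligned}
$$

We have $\mathrm{KL}(x^*\|y_1)\le b$, so all these divergences are finite by induction. They are also nonnegative. The phases, the batches and the vectors $x_j$ depend only on the query sequence. Summing over $j$ shows that the expected query cost is

$$\tau\sum_j\langle x_j,z_j\rangle\le\frac{e}{e-1}(2\alpha+\tau b)\le3.2\,\alpha\,(1+\sqrt{kb}),$$

where we used $\tau\le2\alpha\sqrt{k/b}$. With the reorganizations, the phase costs at most $4.2\,\alpha(1+\sqrt{kb})\le9\alpha\sqrt{kb}$.

For zone maps, each of the $2d$ endpoints is a value from the table, so we may take $b=2d\ln N$. ∎

## V. Workload-Independent Layout Generation

For cell summaries we can go below the square root. We follow the division of labor in [1], first building a candidate set (§V-A) and then switching within it (§V-B). Here the candidates depend on the table alone.

### A. Quantile Trees

We start with the standard kd-tree bound [4], [5] in the form we need.

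**Lemma V.1.** *Suppose a cell holds $n\ge B$ rows with distinct values in each column. It can be refined into Qd-tree leaves of at least $B$ rows so that every query reads at most $8dB(n/B)^{1-1/d}$ of these rows beyond the ones it selects.*

*Proof.* Apply $j=\lfloor\log_2(n/B)\rfloor$ levels of median cuts, cycling through the columns. Each leaf then has between $B$ and $2B$ rows. An axis-parallel hyperplane enters only one child of a cut in its own column, so it meets at most $2^{j-\lfloor j/d\rfloor}\le2(n/B)^{1-1/d}$ leaves. A leaf that meets the query without being contained in it meets one of the query's at most $2d$ bounding hyperplanes. ∎

Applied to the whole table, the lemma gives a static layout with ratio at most $1+8dk^{1-1/d}$. This also holds in $\mathcal S_{\rm all}$ when values repeat. To see this, replace values by ranks, breaking ties arbitrarily, and replace each query interval by the interval of ranks it selects. This does not change which zone maps meet the query.

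Now fix an integer $U$ with $B\le U\le N$. In a cell with $n\ge U$ rows, call a cut *admissible* if its threshold is the $(tU)$-th smallest value among those rows in the chosen column, for some integer $1\le t<\lfloor n/U\rfloor$.

A *quantile tree* applies admissible cuts until none is left. Its leaves, which we call *blocks*, have at least $U$ and fewer than $2U$ rows. There are exactly $M=\lfloor N/U\rfloor$ blocks.

Let $\mathcal F$ be the set of layouts obtained by taking a quantile tree and refining every block by Lemma V.1. The value of $t$ at a node is the number of blocks in its left subtree. A quantile tree is therefore determined by its shape and its column labels, and

$$|\mathcal F|\le(4d)^M .$$

Simply rounding the cuts of a Qd-tree to admissible ones is unsafe. A query that ran alongside a cut could end up on its other side and meet many leaves there. We instead enclose the cut in a block of its own.

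**Theorem V.2.** *For every $s\in\mathcal S_{\rm cell}$ there is an $s'\in\mathcal F$ such that every query $q$ satisfies*

$$c(s',q)\le\rho\,c(s,q),\qquad\text{where }\ \rho=1+32d^2(U/B)^{1-1/d}.$$

*Proof.* We build a quantile tree recursively, starting from the cell $\mathbb R^d$. Given a cell $R$, let $v$ be the deepest node of $s$ whose cell contains $R$. If $v$ is a leaf, divide $R$ into blocks by arbitrary admissible cuts, and call these blocks *inner*.

Otherwise, let $x_i\le\theta$ be the cut at $v$. By the choice of $v$, the cell $R$ has points on both sides of this cut. The admissible cuts in column $i$ divide $R$ into one or more slabs. Let $Z$ be the slab whose range in column $i$ contains $\theta$. At most two successive admissible cuts isolate $Z$ as a block, which we call the *buffer* of $v$. We recurse on the parts $R^-$ and $R^+$ below and above $Z$, when they exist.

The parts $R^-$ and $R^+$ lie in the cells of the left and right child of $v$, respectively. Hence each node of $s$ receives at most one buffer. Moreover, if a proper descendant $v'$ of $v$ receives a buffer, then the cell $R'$ processed at $v'$ lies in $R^-$ or $R^+$, according to the side of $v$ on which $v'$ lies.

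*Each leaf cell $\Lambda$ of $s$ meets at most $2d$ buffers.* A buffer lies inside the cell of its node, so only ancestors of $\Lambda$ matter. Sort the ancestors that have buffers into $2d$ types, by the column they cut and the side on which $\Lambda$ lies. Suppose $v'$ lies below $v$ and has the same type, with threshold $\theta'$.

- If $\Lambda$ is on the right, then $R'\subseteq R^+$ contains a point with $x_i\le\theta'$. So $\theta'$ lies above the range of $Z$, and $\Lambda\subseteq\{x_i>\theta'\}$ misses $Z$.
- If $\Lambda$ is on the left, then $R'\subseteq R^-$ contains a point with $x_i>\theta'$. So $\theta'$ lies below the range of $Z$, and $\Lambda\subseteq\{x_i\le\theta'\}$ misses $Z$.

Thus only the lowest ancestor of each type can have a buffer that meets $\Lambda$, which proves the claim.

Let $s'$ be the resulting member of $\mathcal F$, and suppose $q$ meets $j$ leaves of $s$. Then $jB\le Nc(s,q)$, and $q$ meets at most $2dj$ buffers.

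Every row that $s'$ reads in an inner block is also read by $s$. So is every row that $q$ selects. All other rows read by $s'$ are unselected rows of buffers. By Lemma V.1, their number is at most

$$2dj\cdot8dB(2U/B)^{1-1/d}\le32d^2(U/B)^{1-1/d}\,Nc(s,q).\qquad∎$$

### B. Switching Between Quantile Trees

Using the algorithm of [3] on $\mathcal F$ as a black box gives the ratio $O(\rho\log|\mathcal F|)$. However, Theorem V.2 inflates only query costs, and this lets us replace the product by a sum. That principle is due to Blum and Burch [8]. We implement it with the lazy resampling rule of Geulen, Vöcking and Winkler [9].

**Algorithm 2** (one phase). Keep a counter $C(s)$ for each $s\in\mathcal F$, initially zero. Let $\pi(s)$ be the distribution proportional to $e^{-C(s)/\alpha}$.

1. Draw the current layout from $\pi$.
2. Serve the next query $q$ in the current layout $s$, and update the counters and $\pi$.
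3. Keep $s$ with probability $e^{-c(s,q)/\alpha}$. Otherwise redraw the layout from $\pi$.
4. End the phase if all counters are at least $\rho\alpha$. Otherwise return to step 2.

**Theorem V.3.** *With $U=\lceil B(N/B)^{d/(2d-1)}\rceil$, Algorithm 2 is $O(d^2k^\gamma)$-competitive for $\mathcal S_{\rm cell}$.*

*Proof.* By Theorem V.2, every layout of $\mathcal S_{\rm cell}$ costs at least $\alpha$ on a complete phase. The optimum therefore pays at least $\alpha$ per complete phase.

Let $\Phi=\sum_{s\in\mathcal F}e^{-C(s)/\alpha}$. Suppose a query multiplies $\Phi$ by $\zeta$ and changes $\pi$ to $\pi'$. If the current layout had distribution $\pi$, then after step 3 it equals $s$ with probability

$$\pi(s)e^{-c(s,q)/\alpha}+(1-\zeta)\pi'(s)=\pi'(s).$$

So the current layout always has the intended distribution.

The probability of redrawing is $1-\zeta$. Since $c(s,q)\le1\le\alpha$, we also have $1-\zeta\ge(1-1/e)\,\mathbf E_\pi[c(s,q)]/\alpha$. The expected cost of steps 2 and 3 is therefore at most $2.6\,\alpha(1-\zeta)\le2.6\,\alpha\ln(1/\zeta)$.

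The potential $\Phi$ starts at $|\mathcal F|$. It stays above $e^{-\rho-1}$, because some counter is below $\rho\alpha+1$ throughout the phase. Including step 1, a phase has expected cost at most

$$\alpha+2.6\,\alpha(\ln|\mathcal F|+\rho+1).$$

Our choice of $U$ gives $\ln|\mathcal F|\le k^\gamma\ln(4d)$ and $\rho\le1+64d^2k^\gamma$. ∎

**Remark V.1.** The family $\mathcal F$ need not be enumerated. Quantile trees use at most $(N+2)^{2d}$ distinct cells, and $C(s)$ is a sum over blocks of terms that depend only on the block. Dynamic programming over cells and admissible cuts computes the smallest counter, computes $\Phi$, and samples from $\pi$ in $N^{O(d)}$ arithmetic operations.

## VI. Lower Bounds

We now show that the preceding guarantees are tight. After a common reduction (§VI-A), we treat cell summaries (§VI-B), zone maps (§VI-C), wide tables (§VI-D) and smaller online partitions (§VI-E). Throughout, $k$ is sufficiently large in terms of the fixed $d$ or $\varepsilon$.

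### A. Setup

An *epoch* is a random query sequence divided into $T$ *rounds*.

**Lemma VI.1.** *Suppose an epoch has the following two properties.*

1. *Each outcome can be served by a single offline layout at query cost at most $\Gamma\alpha$.*
2. *For every round, every outcome of the earlier rounds and every online layout $s$, the conditional expectation of $\min\{\alpha,\ \text{cost of the round in }s\}$ is at least $\delta\alpha$.*

*Then every randomized algorithm has competitive ratio at least $\delta T/(\Gamma+1)$.*

*Proof.* Concatenate $J$ independent epochs. The optimum pays at most $J(\Gamma+1)\alpha$. In each round, the online algorithm either reorganizes or serves the whole round in the layout it held beforehand. Its expected cost is therefore at least $JT\delta\alpha$. Letting $J$ grow removes the additive constant. ∎

### B. Cell Summaries

We divide the table into many cubes and query each cube in a random direction. The counting step adapts the grid arguments of indexability theory [10].

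**Theorem VI.2.** *Fix $d\ge2$. There are a size $B$ and a table with distinct column values on which every algorithm for $\mathcal S_{\rm cell}$ has ratio $\Omega(k^\gamma)$.*

*More generally, let $\lambda\ge1$. Suppose the online algorithm may use arbitrary partitions of at least $B/\lambda$ rows, and reads only partitions that contain a selected row. Its ratio is still $\Omega(k^\gamma/\lambda^{1/d})$.*

*Proof.* Let $\ell$ be the largest even integer with $2\ell^{2-1/d}\le k$. Put $M=\lceil\ell^{1-1/d}\rceil=\Theta(k^\gamma)$ and $B=\ell^{d-1}$. The table consists of $M$ copies of the grid $[\ell]^d$, called cubes, placed side by side. Thus $N=M\ell B\le kB$. Perturb each coordinate by less than $1/4$ to make the values distinct.

A *slice* consists of the $B$ rows of one cube that share a grid value in one column. Its query is their bounding box. Round $j\in[M]$ chooses one of the $d\ell$ slices of cube $j$ uniformly, and repeats its query $\lceil\alpha\ell\rceil$ times.

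The offline tree cuts at half-integers. It separates the cubes and then cuts each cube into slices in its queried direction. Every query meets one cell and costs $1/(M\ell)$, so $\Gamma=2$ suffices.

Now fix an online layout and a cube. Call a slice *heavy* if the partitions containing its rows have total size at least

$$H=(B/\lambda)^{1/d}(\ell/2)^{d-1}.$$

We claim that in some column at least half of the slices are heavy. Otherwise, choose $\ell/2$ non-heavy slices in each column. They define a subgrid of $(\ell/2)^d$ rows. For a partition $P$, let $P'$ be its part in the subgrid, and let $w_i(P)$ count the chosen slices of column $i$ that contain a row of $P$.

We have $|P'|\le\prod_iw_i(P)$, so the AM–GM inequality gives $\sum_iw_i(P)\ge d|P'|^{1/d}$. Also $|P|\ge(B/\lambda)^{1/d}|P'|^{1-1/d}$. Hence

$$\sum_P|P|\sum_iw_i(P)\ \ge\ d(B/\lambda)^{1/d}\sum_P|P'|\ =\ \frac{d\ell}{2}H .$$

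The left side is the total number of rows read for the $d\ell/2$ chosen slices. None of them is heavy, so this is a contradiction.

The queried slice is therefore heavy with probability at least $1/(2d)$. In that case each repetition costs at least $H/N\ge2^{-d}\lambda^{-1/d}/\ell$. Apply Lemma VI.1 with $T=M$ and $\delta=2^{-d}\lambda^{-1/d}/(2d)$. ∎

### C. Zone Maps

The next construction hides $\Omega(\log N)$ bits in the zone map of each of $\Omega(k)$ partitions. Each such partition must collect a few extra rows to reach the minimum size. The adversary reveals which rows are safe to collect by a binary search.

**Theorem VI.3.** *Fix $d\ge2$ and let $B\ge k^2$. Every algorithm has ratio*

$$\Omega\big(\min\{\sqrt{k\log N},\ k^{1-1/d}\}\big)$$

*(a) for $\mathcal S_{\rm all}$ on some table with $d$ columns, and (b) for $\mathcal S_{\rm tree}$ on some table with $d+1$ columns.*

*Proof of (a).* Let $g$ be the largest power of two with $4g^d\le k$, and put $m=g^d=\Theta(k)$. Let $h$ be the largest integer with $2m2^h\le B$, and put $w=2^h-1$. Then $2^h>B/k\ge\sqrt B$. The table will have $N\le kB\le B^{3/2}$ rows, so $h=\Omega(\log N)$.

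*The table.* Place a *site* at the point $(2w+4)a$ for every $a\in[g]^d$. An *offset* is a displacement from a site along column 1. Each site has $B-w$ *bulk* rows at offset $0$, and one *loose* row at each of the offsets $\pm1,\dots,\pm w$.

A *separator* is an axis-parallel hyperplane midway between two consecutive layers of sites. There are $d(g-1)<m$ separators, and each is used as a query. Add $B$ *witness* rows, each lying on a separator, with at least one on every separator. Since $mw\le B$, we have

$$mB\le N\le4mB,\qquad\text{and at least }N/8\text{ rows are bulk.}\tag{1}$$

Let $L$ be the largest power of two not exceeding $\min\{\sqrt{mh},\,g^{d-1}\}$. Divide each layer of sites with the same $a_1$ into boxes of $L$ sites, called *groups*. There are $n=m/L\ge g$ groups. The *probe* of a group at offset $o\in\{\pm1,\dots,\pm w\}$ is the bounding box of its sites, translated by $o$ along column 1. Every probe contains loose rows.

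*The epoch.* Each group keeps an interval of possible *shifts*, initially $\{0,\dots,w\}$. The group is *live* while this interval has more than one element. A round chooses a live group $G$ uniformly. Let $t$ be the largest element of the lower half of its interval. A fair coin selects one of two actions:

- Keep the lower half, and use the probe of $G$ at offset $t+1$.
- Keep the upper half, and use the probe of $G$ at offset $t-w$.

The round's *list* consists of $n$ copies of this probe followed by all separators. The round issues the list $\lceil\alpha\rceil$ times.

The epoch has $T=nh/2$ rounds, and $T\ge L/2$ because $L^2\le mh$. A group dies after $h$ probes, so at least half of the groups are live before every round.

*Offline cost.* For each group, pick a shift $j$ that survives the epoch. At each of its sites, form a partition from the rows with offsets in $[j-w,j]$. This partition has exactly $B$ rows, and its zone map misses every query of the epoch. Put the other loose rows and the witnesses into one further partition, of size between $B$ and $2B$.

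Every query now costs at most $2/m$, and a list has at most $(d+1)n$ queries. We may therefore take $\Gamma=4(d+1)T/L$.

*Online cost.* Fix the earlier rounds and any layout $s$. Define

$$X=\frac1N\Big(\#\{\text{bulk rows read by some separator}\}+n\cdot\#\{\text{bulk rows of }G\text{ read by the probe}\}\Big).$$

The list costs at least $X$ in $s$, and $X\le2$. Hence $\min\{\alpha,\ \text{cost of the round in }s\}\ge\alpha X/2$.

Consider a bulk row in a live group, and let $P$ be its partition. If a separator reads $P$, the row contributes at least $1/N$ to $X$. Otherwise $P$ contains no witness and no row of another site.

In that case, one of the two possible probes of the group reads $P$. If neither did, all offsets in $P$ would lie in $[t-w+1,t]$. This range holds only $(B-w)+(w-1)<B$ rows of the site, which is too few for a partition. So with probability at least $1/(2n)$, the row contributes $n/N$.

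By (1), at least $N/16$ bulk rows lie in live groups. Thus $\mathbf E X\ge1/32$, and we may take $\delta=1/64$. Lemma VI.1 gives the ratio $\Omega(\min\{T,L\})=\Omega(L)$, as required.

*Proof of (b).* We modify the table so that the offline layout is a Qd-tree.

- At each site, add $B$ *filler* rows at each of the offsets $\pm(w+1)$.
- Add a column $y$, equal to $1$ on bulk rows and $0$ on loose and filler rows.
- Add the condition $y\in[1,2]$ to every query, and add the hyperplane $y=2$ as a separator.
- Place the $B$ witnesses at $y=2$, with at least one in every possible query. There are at most $m+2mw\le B$ possible queries.

The bounds in (1) still hold.

The offline tree first cuts off the witnesses and then separates the sites. It divides each site into three leaves, with offsets below, inside and above $[j-w,j]$. Each has at least $B$ rows. The two outer leaves have $y=0$ throughout, so they are never read. The middle leaf misses every query as before.

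The online analysis is unchanged. A partition with a bulk row has $1$ in its $y$-range, so the new condition never lets a query skip it. A partition with a witness is read by the new separator. Finally, the fillers lie outside $[t-w+1,t]$. ∎

### D. Wide Tables

To match the factor $\sqrt d$, we run $\Theta(d)$ binary searches at each site. Additional queries penalize a partition that tries to take part in only a few of them.

**Theorem VI.4.** *Fix $0<\varepsilon<1$. For $3\le d\le k^{1-\varepsilon}$ and $B\ge k^2$, there is a table on which every algorithm for $\mathcal S_{\rm all}$ has ratio $\Omega(\sqrt{kd\log k})$.*

*Proof.* Put $d_0=\lceil3/\varepsilon\rceil$. Unused columns can be made constant, so for $d<2d_0+2$ the claim follows from Theorem VI.3(a) with three columns. Otherwise put $r=\lfloor(d-d_0)/2\rfloor\ge d/4$.

Let $g=2^h$ be the largest power of two with $4g^{d_0}\le k$, and put $m=g^{d_0}$. Then $m=\Theta(k)$, $h=\Theta(\log k)$ and $g\le k^{\varepsilon/3}$. Let $L$ be the largest power of two not exceeding $\sqrt{mrh}$. For large $k$ we have $rhg^2\le m$, and so $L\le g^{d_0-1}$. Define sites, separators and $n=m/L\ge g$ groups in the first $d_0$ columns as before.

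*The table.* For each *class* $\kappa\in[r]$, add two columns $u_\kappa$ and $v_\kappa$. All rows of a site agree with the site in the first $d_0$ columns. A site has $B-r$ bulk rows, which are zero in the new columns. For each $\kappa\in[r]$ and $j\in[g]$, it also has one loose row of class $\kappa$ and value $j$. This row has $(u_\kappa,v_\kappa)=(j,\,g+1-j)$ and is zero in the other new columns.

For $t\in[g-1]$, the *guard* $(\kappa,t)$ is the query

$$u_\kappa\ge t+1\quad\text{and}\quad v_\kappa\ge g+1-t .$$

It reads a partition without witnesses exactly when that partition has two loose rows of class $\kappa$ with values $j\le t<j'$. Add $B$ witnesses, each on a separator, so that every separator and every guard contains one. There are $mrg\le k^2\le B$ loose rows, so (1) holds.

*The epoch.* Each pair $(G,\kappa)$ of a group and a class keeps an interval of values, initially $[g]$. A round chooses a live pair uniformly and halves its interval with a fair coin. Let $t$ be the largest element of the lower half. The probe restricts the first $d_0$ columns to the bounding box of $G$. It also requires $u_\kappa\ge t+1$ if the lower half is kept, and $v_\kappa\ge g+1-t$ otherwise.

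The list contains $n$ copies of the probe and all separators. For each $t'\in[g-1]$, it also contains one guard $(\kappa_{t'},t')$, with the classes $\kappa_{t'}$ chosen independently and uniformly. The round issues the list $\lceil\alpha\rceil$ times. There are $T=nrh/2\ge L/2$ rounds, so at least half of the pairs are always live.

*Offline cost.* At each site, combine the bulk rows with one loose row of each class, choosing a value that survives the epoch. No query of the epoch reads these partitions. All other rows form one partition of size between $B$ and $2B$. A list has at most $(d_0+2)n$ queries, so $\Gamma=O(T/L)$.

*Online cost.* Define $X$ as before, except that its first term counts bulk rows read by a separator or by a guard on the list. Again $X\le2$, and the list costs at least $X$.

Consider a bulk row whose group has $\nu$ live classes. We show that its expected contribution to $NX$ is at least $\nu/(2r)$. This is clear if a separator reads its partition $P$. Otherwise $P$ lies within one site, and so it has at least $r$ loose rows.

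Suppose $\mu$ classes are absent from $P$. A class with $i\ge1$ rows in $P$ has at least $i-1$ guards that read $P$. In total, at least $r-(r-\mu)=\mu$ guards read $P$. By independence, one of them is on the list with probability at least $1-e^{-\mu/r}\ge\mu/(2r)$.

In addition, at least $\nu-\mu$ live classes are present in $P$. For each of them, one of the two possible probes reads $P$, and that probe is chosen with probability at least $1/(2nr)$. The expected contribution is thus at least

$$\frac{\mu}{2r}+n\cdot\frac{\nu-\mu}{2nr}=\frac{\nu}{2r}.$$

The average of $\nu$ over the groups is at least $r/2$, so (1) gives $\mathbf EX\ge1/32$. Lemma VI.1 gives the ratio $\Omega(L)=\Omega(\sqrt{kd\log k})$. ∎

### E. Smaller Online Partitions

The last two constructions rely on the exact minimum size $B$. The square-root dependence on $k$ does not.

**Theorem VI.5.** *Let $\lambda\ge1$ and $B\ge\max\{k^2,2\lambda\}$. There is a table with two columns on which every online algorithm using zone maps has ratio $\Omega(\sqrt k/\lambda)$ against $\mathcal S_{\rm tree}$. This holds even if the algorithm may use arbitrary partitions of at least $B/\lambda$ rows.*

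*Proof.* Choose $g$ and $m=g^2$ as in Theorem VI.3, and place sites at the points $4a$ for $a\in[g]^2$. Each site has $\lfloor B/(2\lambda)\rfloor$ bulk rows, and $B$ fillers at each of the offsets $\pm1$. The $n=g$ groups are the vertical lines of sites. The two probes of a group are the full vertical lines at offsets $\pm1/2$.

Add both coordinate axes to the separators. Put $B$ witnesses on the positive part of each axis, so that every query contains one. Then $2mB\le N\le4mB$, and at least $N/(16\lambda)$ rows are bulk.

Each of $T=g/2$ rounds chooses an unprobed group uniformly, and one of its two probes by a fair coin. Lists are formed and repeated as in Theorem VI.3.

The offline tree cuts off the two axes. It then cuts along the other separators and along the probes that are used. Every leaf has at least $B$ rows, and only the two witness leaves are ever read. Each query costs at most $1/m$ and a list has $3g$ queries, so $\Gamma=3$ suffices.

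The bulk rows of one site are too few to form an online partition. A partition containing one of them is therefore read by a separator or by one of the two probes of its group. The earlier calculation with $X$ now gives $\delta=\Omega(1/\lambda)$, and Lemma VI.1 completes the proof. ∎

**Remark VI.1.** These bounds limit every layout manager. Suppose a manager depends only on the table and the queries seen so far, and keeps $k^{O(1)}$ candidates. Suppose also that the best schedule over its candidates is always within a factor $\rho$ of the unrestricted optimum, up to an additive constant. Combining it with the reorganizer of [1] gives an $O(\rho\log k)$-competitive algorithm. With zone maps, Theorem VI.5 then forces $\rho=\Omega(\sqrt k/\log k)$.

## VII. Related Work

*1) Data layout optimization.* Sun et al. [11] and Yang et al. [2] optimize a layout for a known workload. We take the minimum partition size and the two kinds of summary from [2]. Fotakis, Kalavas and Psarros [12] build partition trees from samples of a fixed query distribution. Our cost model and online setting come from Rong et al. [1], whose guarantee is relative to the generated candidates.

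Liu, Zhou, Yan and Zhang [13] recently proved a logarithmic amortized overhead for incremental reclustering with zone maps. Their analysis assumes a single clustering column and charges only for the partitions rewritten. We study several columns and whole-table reorganization.

*2) Structured task systems and online learning.* For $n$ states and arbitrary tasks, the randomized ratio on a uniform metric is $\Theta(\log n)$ [3]. Bubeck and Rabani [14] show that this remains true with only two distinct tasks. Their lower bounds reveal a hidden state one random bit at a time, a pattern that we also use. Our constructions realize it with range queries, while preventing the algorithm from escaping to some other layout.

The learning rules in Algorithms 1 and 2 come from [6] and from [8], [9], respectively. The new ingredients of our upper bounds are the representation by rows and summaries, its combination with phases of bounded length, and Theorem V.2.

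*3) Range searching.* The bound $k^{1-1/d}$ is classical for kd-trees [4], [5], and indexability theory [10] gives related lower bounds for static assignments of rows to blocks. Those results concern one layout that must serve all queries. Our lower bounds apply to algorithms that may rebuild after seeing each query.

## VIII. Discussion and Future Work

Three questions remain open.

First, both of our algorithms are randomized. We do not know whether deterministic algorithms can attain the same ratios, or whether Theorem IV.1 can be matched in polynomial time for $\mathcal S_{\rm all}$.

Second, some parameter ranges are not settled. For $\mathcal S_{\rm tree}$ with two or three columns, our bounds differ by a factor $O(\sqrt{\log N})$. The same gap remains for fixed $d$ when the online algorithm may use partitions smaller by a constant factor.

Third, a system may have room for several copies of the table, as suggested in [1]. It would be useful to know how the exponents $1/2$ and $\gamma$ change with the number of copies.

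## IX. Conclusion

We studied online reorganization when the offline optimum is restricted only by the storage format. Summaries of $b$ bits always permit the ratio $O(\sqrt{kb})$, and zone maps attain this bound in the worst case. For Qd-trees described by their cells, the optimal ratio is $\Theta(k^{(d-1)/(2d-1)})$ for fixed $d$, and the candidates that achieve it can be generated without seeing a query.
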